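# Laplace Moments as Cumulants: A Short Proof of the Multivariate PLRV Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The PLRV-O framework of Yang et al. trains private models with $\ell_2$-clipped gradients and Laplace noise of random scale. Its main theorem bounds the total moments accountant, defined as the sum of the accountants of the individual coordinates. The existing proof combines two case-by-case integrations, termwise derivative estimates, the Schur–Ostrowski criterion and an external comparison theorem. We give a self-contained proof of about one page, valid for every scale distribution. As a function of the sensitivity, the one-coordinate bound is the cumulant generating function of a mean-zero random variable. Taylor's formula then reduces the theorem to the Cauchy–Schwarz inequality. We also show that the theorem becomes false if the coordinate sum is replaced by the accountant of the whole released vector. For that accountant we prove a valid bound, which is exact for fixed-scale Laplace noise.

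## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD) [3] protects training records by sampling a batch, clipping each gradient and adding noise. Its privacy cost is tracked through exponential moments of the privacy loss random variable (PLRV). Yang et al. [1] replace the usual Gaussian noise by Laplace noise of random scale, while still clipping to $\ell_2$ norm $C$. Their main result [1, Theorem 4.9] bounds the total accountant by evaluating a closed form at the points $x_i=C(\sqrt i-\sqrt{i-1})$. Its fixed-scale version is [1, Theorem 4.5], which also appears as [2, Theorem III.7].

**Motivation.** The existing argument is spread over four appendix subsections. First, it computes the Laplace moments twice, once for a fixed scale and once for a random one. Second, it establishes Schur-convexity by expanding and comparing derivatives term by term. Third, it relies on [4] to compare adding a record with removing one.

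**The Cumulant Approach.** The closed form is built from the expression

$$\frac{\eta}{2\eta-1}\,e^{(\eta-1)t}+\frac{\eta-1}{2\eta-1}\,e^{-\eta t}.$$

The two coefficients are probabilities, and under them the two exponents have mean zero. Subsampling and randomizing the scale only mix and rescale such distributions. The entire one-coordinate bound is therefore $\log\mathbb E e^{tX}$ for a single centered variable $X$. This replaces all the derivative estimates and handles fixed and random scales together. Table 1 compares the two proofs.

**Table 1: Ingredients of the two proofs.**

| Step | Proof in [1] | This paper |
|---|---|---|
| Laplace moments | Two three-case integrations (App. B.2, C.1) | One tail integral |
| Adding versus removing | Quoted from [4] | One identity, proved here |
| Shape of the bound | First- and second-derivative estimates (App. B.3) | Read off from $\log\mathbb Ee^{tX}$ |
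| Summing coordinates | Schur–Ostrowski and weak majorization (App. B.3, B.4) | Taylor and Cauchy–Schwarz |

Our contributions are the following.

1. We prove [1, Theorem 4.9] with the same bound and no added hypothesis, using only elementary calculus and probability (Section 4 and Appendix A). Theorems 4.2, 4.5 and 4.8 of [1] follow from the same argument.
2. We show that the coordinate sum in this theorem cannot be replaced by the accountant of the joint release, and we give a correct bound for the latter (Section 5 and Appendix B). The first contribution does not depend on this one.

## 2 Preliminaries

This section fixes the accountant and the mechanism.

### 2.1 Moments Accounting Function

Let $\lambda\ge1$ be an integer, as the binomial sums of [1] require. For positive densities $P,Q$ with privacy loss $c=\log(P/Q)$, put

$$I(P,Q)=\mathbb E_{o\sim P}\,e^{\lambda c(o)}=\int P^{\lambda+1}Q^{-\lambda}.$$

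The *accountant* of the pair is $\log\max\{I(P,Q),I(Q,P)\}$. It covers both orders of the pair.

### 2.2 DP-SGD with PLRV Noise

**Definition 2.1 (PLRV Noise [1]).** Draw an inverse scale $u=1/b>0$ from a given distribution. Then draw $z\in\mathbb R^n$ with density $(u/2)^ne^{-u\|z\|_1}$.

A constant $u$ gives ordinary Laplace noise. We write $\mathcal M_u(s)=\mathbb Ee^{su}\in(0,\infty]$.

One step of DP-SGD includes each record independently with probability $\zeta\in(0,1]$, sums the clipped gradients of the included records, and adds $z$. Fix the model state and adjacent datasets $d$ and $d'=d\cup\{r\}$. Let $g$ be the clipped gradient of $r$, so that $\|g\|_2\le C$. The two outputs are

$$W+z\qquad\text{and}\qquad W+Jg+z. \tag{1}$$

Here $W$ is the contribution of the other records, $J\sim\mathrm{Bernoulli}(\zeta)$, and $W$, $J$, $(u,z)$ are independent.

This is the sensitivity-$C$ normalization of [1, App. B.2]. Dividing the sum by a fixed batch size before adding noise only shrinks $g$, so our upper bounds cover that convention too.

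## 3 Problem Statement

Let $\alpha_i(\lambda)$ be the accountant of the $i$-th coordinates of the two outputs in (1). Yang et al. [1, Eq. (15)] define the *total moments accountant* as

$$\alpha_{\bar{\mathbf G}}(\lambda)=\sum_{i=1}^n\alpha_i(\lambda).$$

We write $\alpha_{\rm joint}(\lambda)$ for the accountant of the two full vectors.

For $t\ge0$ and $\eta\in\{0,\dots,\lambda+1\}$, define

$$w_\eta=\binom{\lambda+1}{\eta}(1-\zeta)^{\lambda+1-\eta}\zeta^\eta,\qquad F(t,\eta)=\frac{\eta e^{(\eta-1)t}+(\eta-1)e^{-\eta t}}{2\eta-1},$$

$$\mathcal G(t,\eta)=\mathbb E\,F(ut,\eta)=\frac{\eta}{2\eta-1}\mathcal M_u\big((\eta-1)t\big)+\frac{\eta-1}{2\eta-1}\mathcal M_u(-\eta t),$$

$$\varphi(t)=\log\sum_{\eta=0}^{\lambda+1}w_\eta\,\mathcal G(t,\eta).$$

The goal is to prove $\alpha_{\bar{\mathbf G}}(\lambda)\le\sum_i\varphi(x_i)$ for every model state and every adjacent pair.

## 4 Methodology

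### 4.1 Moments of the Subsampled Mechanism

We begin with the privacy loss itself. The proof, in Appendix A.1, is the same in every dimension.

**Lemma 4.1 (Moment Bound).** *For the outputs in (1),*

$$\alpha_{\rm joint}(\lambda)\le\log\sum_{\eta=0}^{\lambda+1}w_\eta\,\mathbb E\prod_{i=1}^nF(u|g_i|,\eta),$$

*with equality when $W$ and $u$ are constant.*

Each coordinate of (1) is itself an instance of (1) with $n=1$. Hence

$$\alpha_i(\lambda)\le\varphi(|g_i|). \tag{2}$$

The right side does not involve $W$, so each coordinate may even be charged for its own worst choice of the other records.

### 4.2 The Bound as a Cumulant Generating Function

Independently of $u$, draw $\eta\sim\mathrm{Binomial}(\lambda+1,\zeta)$ and then

$$Y=\begin{cases}\eta-1&\text{with probability }\eta/(2\eta-1),\\ -\eta&\text{with probability }(\eta-1)/(2\eta-1).\end{cases}$$

For $\eta=0$ these probabilities are $0$ and $1$. For every $\eta$ we have

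$$\mathbb E[Y\mid\eta]=0,\qquad \mathbb E[e^{tY}\mid\eta]=F(t,\eta).$$

With $X=uY$, the definition of $\varphi$ now reads

$$\varphi(t)=\log\mathbb E\,e^{tX}. \tag{3}$$

Because $X$ is centered, Taylor's formula for $\varphi$ has no constant or linear term. Appendix A.2 checks the integrability. We write $a_+=\max(a,0)$.

**Lemma 4.2 (Taylor Representation).** *If $\varphi(C)<\infty$, then $\varphi''\ge0$ on $(0,C)$ and*

$$\varphi(t)=\int_0^C(t-s)_+\,\varphi''(s)\,ds\qquad(0\le t\le C).$$

### 4.3 Summing under $\ell_2$ Clipping

The main theorem now takes one more inequality.

**Theorem 4.3 (Multivariate PLRV Mechanism; [1, Theorem 4.9]).** *Let $x_i=C(\sqrt i-\sqrt{i-1})$. For every distribution of $u>0$ and every $g\in\mathbb R^n$ with $\|g\|_2\le C$,*

$$\alpha_{\bar{\mathbf G}}(\lambda)\le\sum_{i=1}^n\log\left[\sum_{\eta=0}^{\lambda+1}\binom{\lambda+1}{\eta}(1-\zeta)^{\lambda+1-\eta}\zeta^\eta\,\mathcal G(x_i,\eta)\right].$$

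*Proof.* The right side is $\sum_i\varphi(x_i)$ and $x_1=C$, so we may assume $\varphi(C)<\infty$. Fix $s\ge0$, and let $k$ be the number of indices with $|g_i|>s$. By Cauchy–Schwarz, these $k$ magnitudes sum to at most $C\sqrt k=x_1+\dots+x_k$. Therefore

$$\sum_{i=1}^n(|g_i|-s)_+\le C\sqrt k-ks=\sum_{i=1}^k(x_i-s)\le\sum_{i=1}^n(x_i-s)_+. \tag{4}$$

All $|g_i|$ and $x_i$ lie in $[0,C]$. Integrating (4) against $\varphi''(s)\,ds$ gives $\sum_i\varphi(|g_i|)\le\sum_i\varphi(x_i)$ by Lemma 4.2. Now apply (2). ∎

Constant $u$ gives [1, Theorem 4.5], and $n=1$ gives [1, Theorem 4.8]. Making both choices gives [1, Theorem 4.2], where equality is attained at $W=0$, $g=C$ by Lemma 4.1.

## 5 Accounting for the Joint Release

The moments accountant derives an $(\epsilon,\delta)$ guarantee for the released vector from a bound on $\alpha_{\rm joint}$. If every coordinate drew its own batch and its own scale, the outputs would be product distributions, and $\alpha_{\rm joint}\le\alpha_{\bar{\mathbf G}}$ would follow. In DP-SGD the coordinates share one batch. Appendix B.1 shows that the bound of Theorem 4.3 then does not carry over.

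**Proposition 5.1 (Failure for the Joint Release).** *In each of the following cases, some adjacent pair satisfies $\alpha_{\rm joint}(\lambda)>\sum_i\varphi(x_i)$.*

- *(a) The scale $b$ is fixed, $n\ge2$, $C>0$, $0<\zeta<1$, and $\lambda$ is sufficiently large.*
- *(b) $\lambda=1$, $n=2$, $C=5$ and $\zeta=0.01$. Either $u=1$, or $u$ is Gamma distributed with sufficiently large shape $k$ and scale $1/k$.*

Thus Theorem 4.3 alone does not certify the privacy of the released vector. We have not recomputed the experimental budgets reported in [1, 2].

The variable $Y$ also yields a valid replacement, proved in Appendix B.2.

**Theorem 5.2 (Joint Accountant).** *For every distribution of $u>0$ and every $g$ with $\|g\|_2\le C$,*

$$\alpha_{\rm joint}(\lambda)\le\log\sum_{\eta=0}^{\lambda+1}w_\eta\,\mathbb E\big[F(uC/\sqrt n,\eta)^n\big]. \tag{5}$$

*For a fixed scale $b$, equality holds at $W=0$ and $g=(C/\sqrt n,\dots,C/\sqrt n)$. In that case the right side is at most*

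$$\log\sum_{\eta=0}^{\lambda+1}w_\eta\exp\!\Big(\frac{(\eta^2-\eta)C^2}{2b^2}\Big),$$

*and converges to this value as $n\to\infty$.*

The limit is the accountant of subsampled Gaussian noise of variance $b^2$ [4], whereas the Laplace noise has variance $2b^2$.

## 6 Related Work

**DP-SGD with Laplace Noise.** Theorem 4.3 is due to Yang et al. [1], as are the points $x_i$ and the partial-sum estimate used in (4). The only other derivation we know of is that of Mohammady et al. [2], which treats a fixed scale through the same chain of statements. Randomizing the Laplace scale goes back at least to R²DP [7].

**Subsampled Moments.** The expression $F$ is Mironov's formula for Laplace distributions [5], and Zhu and Wang [6] obtained the exact subsampled Laplace formula. Conditioning on the rest of the batch and expanding binomially are standard [3, 4].

Mironov, Talwar and Zhang [4, Section 3.1] compared the two orders of a pair for symmetric noise. Appendix A.1 borrows their reflection and their inequality $RS\ge1$. It replaces their monotonicity calculation by a geometric sum, which suffices at integer orders.

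**Convexity and High Dimensions.** The convexity of cumulant generating functions is classical. So is testing a convex inequality on the functions $(t-s)_+$, an idea of Hardy, Littlewood and Pólya [8] that underlies weak majorization [9]. Our simplification comes from the representation (3), which makes both ideas apply directly. The Gaussian limit in Theorem 5.2 is in line with the central limit theorem of Dong, Su and Zhang [10].

## 7 Conclusion

The multivariate PLRV bound follows from one moment computation, one centered random variable and the Cauchy–Schwarz inequality. It is a statement about the sum of the coordinate accountants. When the coordinates share a batch, the joint release needs a different bound, such as (5).

## A PLRV Mechanism Proofs

### A.1 Proof of Lemma 4.1

**Conditioning.** The pair $V=(W,u)$ has the same law on both datasets. Write the two output densities as $P=\mathbb EP_V$ and $Q=\mathbb EQ_V$, where $P_V,Q_V$ are the conditional densities. Hölder's inequality gives, pointwise,

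$$(\mathbb EP_V)^{\lambda+1}\le\mathbb E\big[P_V^{\lambda+1}Q_V^{-\lambda}\big]\,(\mathbb EQ_V)^\lambda.$$

Hence $I(P,Q)\le\mathbb E\,I(P_V,Q_V)$, and likewise in the other order. It therefore suffices to prove the stated equality for constant $W$ and $u$. By translation we take $W=0$.

Let $p$ be the Laplace density with inverse scale $u$, let $q(z)=p(z-g)$, and put $R=1-\zeta+\zeta q/p$. The output densities are $p$ and $pR$, so the two moments are

$$A=\int pR^{\lambda+1},\qquad B=\int pR^{-\lambda}.$$

All integrals below converge because $|\log(q/p)|\le u\|g\|_1$.

**Comparing $A$ and $B$.** We have $R^{\lambda+1}-R^{-\lambda}=(R-1)\sum_{j=-\lambda}^{\lambda}R^j$ and $p(R-1)=\zeta(q-p)$. The term $j=0$ integrates to zero, so

$$A-B=\zeta\sum_{j=1}^\lambda\int(q-p)(R^j+R^{-j}).$$

The reflection $z\mapsto g-z$ swaps $p$ and $q$, and turns $R$ into $S=1-\zeta+\zeta p/q$. Averaging each integral with its reflection gives

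$$A-B=\frac\zeta2\sum_{j=1}^\lambda\int(q-p)(R^j-S^j)\big(1-(RS)^{-j}\big).$$

The first two factors of the integrand have the same sign. The third is nonnegative because $RS=1+\zeta(1-\zeta)(p-q)^2/(pq)\ge1$. Thus $\max\{A,B\}=A$.

**Evaluating $A$.** By the binomial theorem, $A=\sum_\eta w_\eta\int p\,(q/p)^\eta$, and each integral factors over the coordinates. After rescaling and possibly changing sign, the $i$-th factor is $\mathbb Eh(Z)$, where $Z$ is standard Laplace, $t=u|g_i|$ and $h(s)=e^{\eta(|s|-|s-t|)}$.

The function $h$ equals $e^{\eta(2s-t)}$ on $[0,t]$ and is constant on either side. Since $\Pr[Z>s]=e^{-s}/2$ for $s\ge0$,

$$\mathbb Eh(Z)=h(0)+\int_0^th'(s)\Pr[Z>s]\,ds=e^{-\eta t}\Big(1+\eta\int_0^te^{(2\eta-1)s}\,ds\Big)=F(t,\eta).\qquad∎$$

### A.2 Proof of Lemma 4.2

The term $\eta=\lambda+1$ of $\varphi(C)$ shows that $\mathbb Ee^{\lambda Cu}<\infty$. Also $X\le\lambda u$ and $|X|\le(\lambda+1)u$. By (3) and dominated convergence, $\varphi$ is continuous on $[0,C]$ and twice continuously differentiable on $[0,C)$.

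We have $\varphi(0)=0$ and $\varphi'(0)=\mathbb EX=0$. Moreover, $\varphi''(s)$ is the variance of $X$ under the law reweighted by $e^{sX-\varphi(s)}$, so it is nonnegative. Taylor's formula with integral remainder gives the representation for $t<C$. Continuity and monotone convergence extend it to $t=C$. ∎

## B Joint Release Proofs

### B.1 Proof of Proposition 5.1

Let all other records have zero gradient, so that $W=0$. We keep the notation of Appendix A.1.

**Case (a).** Put $\kappa(t)=\log(1-\zeta+\zeta e^{t/b})$. In dimension one with shift $t$, we have $R\le e^{\kappa(t)}$ and $\varphi(t)=\log A$. Therefore

$$\sum_i\varphi(x_i)\le(\lambda+1)\sum_i\kappa(x_i).$$

In dimension $n$, take $g_i=C/\sqrt n$ for all $i$. On the orthant $\{z:z_i\ge g_i\text{ for all }i\}$ we have $R=e^{\kappa(C\sqrt n)}$. This orthant has $p$-mass $m>0$, independent of $\lambda$. Therefore

$$\alpha_{\rm joint}(\lambda)\ge(\lambda+1)\kappa(C\sqrt n)+\log m.$$

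The function $\kappa$ is strictly convex with $\kappa(0)=0$, and the $n\ge2$ positive numbers $x_i$ sum to $C\sqrt n$. Hence $\sum_i\kappa(x_i)<\kappa(C\sqrt n)$, which proves the claim for large $\lambda$.

**Case (b).** Take $g=(3,4)$, and first let $u=1$. Here $F(t,0)=F(t,1)=1$ and $F(t,2)=(2e^t+e^{-2t})/3$. The equality case of Lemma 4.1 gives

$$e^{\alpha_{\rm joint}(1)}=1+10^{-4}\big(F(3,2)F(4,2)-1\big)>1+10^{-4}\big(\tfrac49e^7-1\big)>1.048.$$

On the other hand, $F(5,2)<99$ and $F(5(\sqrt2-1),2)<6$, so

$$e^{\varphi(x_1)+\varphi(x_2)}<1.0098\cdot1.0005<1.011.$$

Now let $u$ be Gamma distributed with shape $k$ and scale $1/k$, and let $k\to\infty$. Then $\mathcal M_u(s)=(1-s/k)^{-k}\to e^s$, so each $\varphi(x_i)$ tends to its value for $u=1$. The noise density

$$\tfrac14(1+1/k)\,(1+\|z\|_1/k)^{-k-2}$$

tends pointwise to the Laplace density. Fatou's lemma gives $\liminf_k e^{\alpha_{\rm joint}(1)}>1.048$, so the gap persists for all large $k$. ∎

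### B.2 Proof of Theorem 5.2

For $\eta\le1$ we have $F(\cdot,\eta)=1$. Fix $\eta\ge2$ and put $f(t)=\log F(t,\eta)$. This is the cumulant generating function of $Y$ given $\eta$, so $f(0)=f'(0)=0$ and $f'$ is nondecreasing. Both values of $Y$ satisfy $Y^2+Y=\eta^2-\eta$, which gives

$$f''=\eta^2-\eta-f'-(f')^2.$$

Hence $f''$ is nonincreasing on $[0,\infty)$, and so is its running average $f'(t)/t$. The function $s\mapsto f(\sqrt s)$ is therefore concave and nondecreasing. By Jensen's inequality,

$$\sum_{i=1}^nf(u|g_i|)\le n\,f(uC/\sqrt n),$$

with equality when every $|g_i|=C/\sqrt n$. Lemma 4.1 now gives (5) and its equality case.

Finally, $f''\le f''(0)=\eta^2-\eta$ on $[0,\infty)$. Thus $f(t)\le(\eta^2-\eta)t^2/2$, and the ratio of the two sides tends to $1$ as $t\downarrow0$. Taking $t=C/(b\sqrt n)$ proves the last two assertions. ∎
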